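# Quantile Regression With Measurement Error: The Boundary of a Known Covariate Density Sets the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Carroll (2009) estimate a linear quantile regression at all levels from mismeasured covariates. They obtain a root-$n$ rate when the coefficient curve is a spline with fixed knots. We determine what is possible for Hölder-smooth curves. Let the conditional quantiles be bi-Lipschitz and $s$-smooth in $\operatorname{logit}\tau$, with $s\ge1$. Let the covariates have a known density on $[0,1]^d$, equal to a smooth positive function times $\prod_j\{x_j(1-x_j)\}^{\kappa_j-1}$, and put $\kappa=\sum_j\kappa_j$. For every known law of independent additive error, a minimum distance estimator converges in a weighted supremum norm at rate $n^{-1/2}$ if $\kappa<1/2$, and at rate $(\log n/n)^{s/(2s+2\kappa-1)}$ if $\kappa>1/2$. We prove matching lower bounds for regular error laws, including the normal. For these laws, root-$n$ estimation is possible exactly when $\kappa<1/2$. If the errors are normal and the covariate density is only known to be close to uniform, the minimax risk is at least a negative power of $\log n$.

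**Keywords:** Boundary behavior; Deconvolution; Measurement error; Minimax rate; Minimum distance; Quantile regression

## 1. INTRODUCTION AND MOTIVATION

Regression quantiles (Koenker and Bassett 1978) describe how covariates act on the whole distribution of a response. With exactly observed covariates, the coefficient curve can be estimated at the root-$n$ rate although it is infinite dimensional. This paper asks how much of that accuracy survives measurement error.

Wei and Carroll (2009) assume that all conditional quantiles are linear in a bounded covariate, and they solve estimating equations jointly over the quantile levels. Their Theorem 1 gives consistency without a rate. Their Theorem 2 gives a root-$n$ rate when the true curve is a spline with fixed knots. They conjecture that slower rates may arise when the law of the covariate given its surrogate is estimated nonparametrically. We show that for smooth curves the root-$n$ rate is usually lost even when that law is known, and we identify the rate that replaces it.

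Other corrections for covariate error include those of He and Liang (2000), Schennach (2008), Wang, Stefanski, and Zhu (2012), and Firpo, Galvao, and Song (2017). Hausman et al. (2021) and Su (2026) study the all-levels linear model with error in the response, and their rates depend on the smoothness of the error. The same dependence governs nonparametric errors-in-variables regression, where normal errors force logarithmic rates (Fan and Truong 1993). We know of no earlier matching upper and lower bounds for the model considered here.

The closest results concern deconvolution of a single distribution or quantile function (Hall and Lahiri 2008; Dattner, Goldenshluger, and Juditsky 2011; Dattner, Reiß, and Trabs 2016). There the root-$n$ rate holds when the characteristic function of the error decays with exponent below $1/2$. Our rates have the same form, but the exponent comes from the covariate density rather than the error. Our problem is also nonlinear, because the slopes are unknown functions of the quantile level.

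The data are $n$ independent copies of $(y,w)$, where

$$
y=(1,x^\top)\beta(\tau),\qquad w=x+u. \tag{1}
$$

Here $x\in\mathcal X=[0,1]^d$ has density $f$, the rank $\tau$ is uniform on $(0,1)$, and $x,u,\tau$ are independent. We write $P_\beta$ for the law of $(y,w)$.

Section 2 explains the source of the information, and Section 3 defines the estimator. Section 4 states the upper and lower bounds. Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. WEIGHTED MOMENT EQUATIONS

### 2.1 Preliminaries

Let $\Lambda(z)=1/(1+e^{-z})$ and $q=\Lambda'$. Write

$$
Q(x,z)=(1,x^\top)\beta\{\Lambda(z)\}=a(z)+x^\top b(z).
$$

For $s\ge1$ and $L\ge4$, let $\mathcal B$ be the set of curves $\beta$ such that, for every $x\in\mathcal X$:

- $|Q(x,0)|\le L$;
- all difference quotients of $Q(x,\cdot)$ lie in $[1/L,L]$;
- the derivative of $Q(x,\cdot)$ of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

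We use the norm

$$
\|\beta\|=\sup_{0<\tau<1}\ \max_{x\in\mathcal X}\ \tau(1-\tau)\,|(1,x^\top)\beta(\tau)|,
$$

which controls every coefficient uniformly on compact subintervals of $(0,1)$. We consider covariate densities

$$
f(x)=f_*(x)\prod_{j=1}^d\{x_j(1-x_j)\}^{\kappa_j-1},\qquad \kappa_j>0. \tag{2}
$$

Put $\kappa=\sum_j\kappa_j$, $m_j=\lceil\kappa_j\rceil$, $m=(m_1,\dots,m_d)$ and $N=\sum_jm_j$.

For bounded $\psi$, let $g(x)=E\{\psi(w)\mid x\}$. If $F(\cdot\mid x)$ is the conditional distribution function of $y$, then

$$
E\{\psi(w)I(y\le t)\}=\int F(t\mid x)\,g(x)f(x)\,dx. \tag{3}
$$

### 2.2 Why the Corners Matter

The following is motivation only. Making $gf$ approach a point mass in (3) has an exponential cost under normal errors. Suppose instead that $d=1$, the slope $b$ is constant, and $gf$ is an exponential density with fixed mean $\rho$. If $H(t)$ denotes (3), integration by parts gives $F(t\mid0)=H(t)+\rho bH'(t)$. The jump of $f$ at zero lets us replace deconvolution in $w$ by differentiation in $t$.

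Two difficulties arise in general. The order of differentiation is $\kappa$, which need not be an integer. The slopes also vary with the quantile level and may vanish. Lemma A.3 handles both. Because the model is linear in $x$, it suffices to work at the vertices of $\mathcal X$.

## 3. ESTIMATION PROCEDURE

For each vertex $v$ of $\mathcal X$, Lemma A.1 constructs a bounded function $\psi_v$ for which $gf$ resembles a product of gamma densities starting at $v$. The gamma scale $\rho$ is fixed in Lemma A.3. The functions $\psi_v$ do not depend on $n$ or $\beta$.

Let $\nu$ be the probability measure with density $e^{-|y|/L}/(2L)$. Put $\varpi(p)=\{p\log(e/p)\}^{1/2}$ and $\ell_n=n^{-1/2}\log^2n$. For a signed measure $P$, define

$$
D_n(P)=\max_v\ \sup_{\mathcal I}\ \frac{\left|\int\psi_v(w)I(y\in\mathcal I)\,dP\right|}{\varpi\{\nu(\mathcal I)\}+\ell_n},
$$

where $\mathcal I$ ranges over all intervals, bounded or not.

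Let $\mathbb P_n$ be the empirical measure. The estimator $\hat\beta_n$ minimizes $D_n(\mathbb P_n-P_\beta)$ over $\mathcal B$ to within $n^{-1/2}$. The criterion is continuous under locally uniform convergence of $\beta$, so a measurable choice can be made from a countable dense subset.

## 4. ASYMPTOTIC PROPERTIES

**Assumption 1.** Model (1) holds with $\beta\in\mathcal B$, and $s$ and $L$ are known.

**Remark 1.** The class allows slopes that change sign or are unbounded, as in location-scale models with logistic noise. For $s\ge2$, its members satisfy the density and tail bounds in Assumption 2 of Wei and Carroll (2009).

**Assumption 2.** The density $f$ and the law of $u$ are known, and:

(i) $f$ has the form (2) with $f_*\in C^N(\mathcal X)$;

(ii) $f_*>0$ on $\mathcal X$.

The next condition is used only for lower bounds.

**Assumption 3.** The error has a density $f_u$ with bounded weak derivatives $\partial^\alpha f_u$ for all multi-indices $\alpha\le m$. With $f_w$ the density of $w$,

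$$
\int\frac{\bar f(w)^2}{f_w(w)}\,dw<\infty,\qquad \bar f(w)=\max_{\alpha\le m}\ \operatorname*{ess\,sup}_{x\in\mathcal X}|\partial^\alpha f_u(w-x)|.
$$

**Remark 2.** Nondegenerate normal errors satisfy Assumption 3 for every $m$. Indeed, $\bar f(w)\le Ce^{C|w|}f_u(w)$ and $f_w(w)\ge ce^{-C|w|}f_u(w)$. The same bounds hold without the exponential factors for independent logistic or Student coordinates, and for independent Laplace coordinates when all $\kappa_j\le1$.

Define

$$
r_n=\begin{cases}n^{-1/2},&\kappa<1/2,\\ n^{-1/2}\log^{3/2}n,&\kappa=1/2,\\ (\log n/n)^{s/(2s+2\kappa-1)},&\kappa>1/2.\end{cases}
$$

In the theorems, $c$ and $C$ are positive constants not depending on $n$, the bounds hold for all large $n$, and infima are over all estimators.

**Theorem 1.** *Under Assumptions 1 and 2, for any law of $u$,*

$$
\sup_{\beta\in\mathcal B}E\|\hat\beta_n-\beta\|\le Cr_n.
$$

**Theorem 2.** *Suppose Assumptions 1, 2(i) and 3 hold.*

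*(a) For every $\tau_0\in(0,1)$ and every coordinate $j$, whether intercept or slope,*

$$
\inf_{\tilde\beta}\sup_{\beta\in\mathcal B}E|\tilde\beta_j(\tau_0)-\beta_j(\tau_0)|\ge c\,n^{-\min\{1/2,\ s/(2s+2\kappa-1)\}}.
$$

*(b) If $\kappa\ge1/2$, then*

$$
\inf_{\tilde\beta}\sup_{\beta\in\mathcal B}E\|\tilde\beta-\beta\|\ge c\,(\log n/n)^{s/(2s+2\kappa-1)}.
$$

Under Assumptions 1–3, $r_n$ is therefore the minimax rate whenever $\kappa\ne1/2$. The minimax risk is $O(n^{-1/2})$ if and only if $\kappa<1/2$.

The last result shows that knowledge of $f$ cannot be replaced by smoothness of $f$.

**Theorem 3.** *Suppose Assumption 1 holds and $u$ has a known nondegenerate normal law. Fix an integer $r\ge1$ and $\eta_0\in(0,1)$. Let $\mathcal F$ be the set of densities on $\mathcal X$ with $\|f-1\|_{C^r}\le\eta_0$. For every $\tau_0\in(0,1)$ and every coordinate $j$,*

$$
\inf_{\tilde\beta}\ \sup_{f\in\mathcal F,\ \beta\in\mathcal B}E|\tilde\beta_j(\tau_0)-\beta_j(\tau_0)|\ge c\,(\log n)^{-(3r+3s+1)}.
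$$

## 5. EXAMPLES

The table gives the minimax risk in $\|\cdot\|$ under normal errors.

| Covariate density | Minimax risk |
|---|---|
| Known $\mathrm{Beta}(\kappa,\kappa)$, $\kappa<1/2$, $d=1$ | $n^{-1/2}$ |
| Known uniform, $d=1$ | $(\log n/n)^{s/(2s+1)}$ |
| Known $\mathrm{Beta}(2,2)$, $d=1$ | $(\log n/n)^{s/(2s+3)}$ |
| Known, smooth and positive on $[0,1]^d$ | $(\log n/n)^{s/(2s+2d-1)}$ |
| Known, and $C^\infty$ on $\mathbb R^d$ when extended by zero | Slower than every power of $n$ |
| Unknown member of $\mathcal F$ | At least a negative power of $\log n$ |

The fourth row shows a curse of dimensionality in a model that is linear in $x$. The fifth follows from Theorem 2, because such a density satisfies Assumption 2(i) for arbitrarily large $\kappa$.

Under Assumption 2, a bounded density has $\kappa\ge d$. For bounded designs of this form and regular errors, the root-$n$ conclusion of Wei and Carroll thus cannot hold uniformly over $\mathcal B$, for any estimator or any $s$.

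## 6. DISCUSSION

Under Assumptions 1–3, the error law affects the constants but not the exponent. For a uniform design, for example, normal and independent Laplace errors give the same rate.

When $r\ge d$, each density in $\mathcal F$ would permit a polynomial rate if it were known. Theorem 3 shows that having to learn it removes every polynomial rate. This establishes a minimax version, for Hölder classes, of the loss that Wei and Carroll conjectured.

At $\kappa=1/2$ our bounds differ by a factor of $\log n$. The upper bound is proved for responses with exponential-type tails and for boxes with equal exponents on opposite faces. Its constants may be large. We do not address efficient computation of $\hat\beta_n$, or whether the algorithm of Wei and Carroll attains $r_n$.

## APPENDIX

Constants $c,C$ may change from line to line. All gamma variables have scale $\rho\in(0,1]$, and a gamma variable of shape zero equals zero. For a function $J$, write $J_h=h^{-1}J(\cdot/h)$.

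The reflections $x_j\mapsto1-x_j$ preserve $\mathcal B$, the norm and the form (2). We may therefore take any given vertex to be the origin. Lemmas A.1–A.4 are proved under Assumptions 1 and 2. The first uses the corrected-score idea of Stefanski (1989).

### Lemma A.1

*Let $\pi_\rho$ be the joint density of independent gamma variables of shapes $\kappa_1,\dots,\kappa_d$. There is a bounded real function $\psi$ such that $g(x)=E\{\psi(w)\mid x\}$ satisfies $gf=A\pi_\rho$ in the interior of $\mathcal X$, where*

$$
A(x)=\tilde A(x)\prod_j(1-x_j)^{\kappa_j+N},\qquad \|\tilde A-1\|_{C^N(\mathcal X)}\le1/2.
$$

*In particular $A(0)\ge1/2$. Extended by zero to $[0,\infty)^d$, the function $A$ is $C^N$, with norm bounded independently of $\rho$.*

**Proof.** We have $f/\pi_\rho=U\prod_j(1-x_j)^{\kappa_j-1}$ with $U$ positive and $C^N$. Choose a polynomial $P$ with $\|UP-1\|_{C^N}\le1/4$. With $\sigma_\xi(t)=\sin(\xi t)/\xi$, set

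$$
g(x)=P\{\sigma_\xi(x_1),\dots,\sigma_\xi(x_d)\}\prod_j\sigma_\xi(1-x_j)^{N+1}.
$$

As $\xi\to0$, $\sigma_\xi(t)/t\to1$ in $C^N[0,1]$, so the required bound holds for small $\xi$.

The function $g$ is a finite sum $\sum_\omega c_\omega e^{i\omega^\top x}$ with frequencies of size $O(\xi)$. The characteristic function $\phi_u$ of $u$ is nonzero near the origin. For small $\xi$ we can therefore take $\psi(w)=\sum_\omega c_\omega e^{i\omega^\top w}/\phi_u(\omega)$. ∎

### Lemma A.2

*We have $\sup_{\beta\in\mathcal B}E\,D_n(\mathbb P_n-P_\beta)\le Cn^{-1/2}$.*

**Proof.** The conditional density of $y$ at $Q(x,z)$ is at most $Le^{-|z|}$, and $|Q(x,z)|\le L+L|z|$. Hence the law of $y$ is at most $C\nu$. Transform $y$ to $[0,1]$ by the distribution function of $\nu$.

Let $j_n=\lceil\log_2n\rceil$. Let $\Xi$ be the maximum of

$$
\frac{|(\mathbb P_n-P_\beta)\{\psi(w)I(y\in\mathcal I)\}|}{\{(j+1)2^{-j}/n\}^{1/2}+(j+1)/n}
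$$

over dyadic intervals $\mathcal I$ of level $j\le j_n$, with $\psi$ equal to $1$ or to some $\psi_v$. Bernstein's inequality gives $\mathrm{pr}(\Xi>Ct)\le C\sum_j2^je^{-t(j+1)}$ for $t\ge1$. Thus $E\Xi\le C$.

An interval of length $p$ is a union of at most two dyadic intervals of each level $j\le j_n$ with $2^{-j}\le p$, together with at most two end pieces. Each end piece lies inside an interval of level $j_n$, so it contributes at most $C(1+\Xi)j_n/n$, by the case $\psi=1$. Summing gives the bound $C(1+\Xi)n^{-1/2}\{\varpi(p)+\ell_n\}$. ∎

### Construction of a Test Function

Fix distinct $\beta,\tilde\beta\in\mathcal B$. Put $\delta=\tilde Q-Q$ and

$$
\varepsilon=\|\tilde\beta-\beta\|=\sup_{x,z}q(z)|\delta(x,z)|.
$$

The function $\delta$ is affine in $x$ and $L$-Lipschitz in $z$. The supremum is therefore attained at a vertex, taken to be $0$, and at some $z_0$. After interchanging the curves if necessary,

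$$
\mu:=\delta(0,z_0)=\varepsilon/q(z_0)>0.
$$

We claim that $\mu\le4L$. This is immediate if $|z_0|\le2$. Otherwise, moving $z_0$ one unit toward zero multiplies $q$ by at least $e^{\tanh(1/2)}>3/2$. Maximality then gives $\tfrac32(\mu-L)\le\mu$, which proves the claim.

Since $|(\log q)'|\le1$, we have $|\delta(0,z)|\le e\mu$ for $|z-z_0|\le1$. The Landau–Kolmogorov interpolation inequality bounds the Lipschitz constant of $\delta(0,\cdot)$ on this interval by $C(\mu+\mu^{1-1/s})\le C\mu^{1-1/s}$. Hence there is $c_1=c_1(s,L)>0$ such that $h=c_1\mu^{1/s}$ satisfies

$$
Lh\le1,\qquad \mu\le Ch,\qquad \delta(0,z)\ge\mu/2\ \text{ for }|z-z_0|\le Lh. \tag{A.1}
$$

Put $y_0=a(z_0)$ and $b_0=b(z_0)$. Fix a smooth probability density $K$ supported in $[-1,1]$. Let $\Gamma'$ have independent gamma coordinates of shapes $m_j-\kappa_j$. With $\partial$ denoting differentiation in one variable, define

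$$
\mathcal L=\prod_j(1-\rho b_{0j}\partial)^{m_j},\qquad k(t)=E(\mathcal LK_h)(t+b_0^\top\Gamma').
$$

Finally, with $\psi$ from Lemma A.1, set

$$
H(t)=(P_\beta-P_{\tilde\beta})\{\psi(w)I(y\le t)\},\qquad T=\int k(t-y_0)H(t)\,dt.
$$

### Lemma A.3

*There are $\rho\in(0,1]$ and $c>0$, depending only on $s,L,\kappa_1,\dots,\kappa_d$, such that $T\ge c\varepsilon$.*

**Proof.** The constants in Steps 1–4 do not depend on $\rho$.

*Step 1: the signal at the vertex.* Let $|y-y_0|\le h$ and $z=a^{-1}(y)$, so that $|z-z_0|\le Lh$. By (A.1),

$$
\tilde a\{z-\mu/(2L)\}\ge\tilde a(z)-\mu/2\ge y.
$$

Since $\mu/(2L)\le2$, it follows that

$$
F(y\mid0)-\tilde F(y\mid0)\ge\Lambda(z)-\Lambda\{z-\mu/(2L)\}\ge c_0\varepsilon,\qquad c_0=e^{-3}/(2L).
$$

Therefore

$$
T_0:=\int K_h(y-y_0)\{F(y\mid0)-\tilde F(y\mid0)\}\,dy\ge c_0\varepsilon. \tag{A.2}
$$

*Step 2: reduction to integer shapes.* Write $Q_\theta=Q+\theta\delta=a_\theta+x^\top b_\theta$. The class $\mathcal B$ is convex, so $Q_\theta$ satisfies its bounds for $0\le\theta\le1$. Since $F(y\mid x)=\int q(z)I\{Q(x,z)\le y\}\,dz$, every bounded continuous $J$ satisfies

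$$
\int J(y)(F-\tilde F)(y\mid x)\,dy=\int_0^1\!\!\int q(z)\,\delta(x,z)\,J\{Q_\theta(x,z)\}\,dz\,d\theta. \tag{A.3}
$$

Let $\Gamma$ have density $\pi_\rho$ and be independent of $\Gamma'$. Put $R=\Gamma+\Gamma'$ and $V_j=\Gamma_j/R_j$. By the classical beta–gamma decomposition, $R$ is independent of $V$ and has independent gamma coordinates of integer shapes $m_j$.

For fixed $(\theta,z,V)$, with $\circ$ the coordinatewise product, define

$$
B_j=V_jb_{\theta,j}(z)+(1-V_j)b_{0j},\qquad t=y_0-a_\theta(z),
$$

$$
\varphi(r)=B^\top r-t,\qquad \alpha(r)=A(V\circ r)\,\delta(V\circ r,z).
$$

Equations (3) and (A.3), with Lemma A.1, give

$$
T=E_V\int_0^1\!\!\int q(z)\,E_R\big[\alpha(R)\,(\mathcal LK_h)\{\varphi(R)\}\big]\,dz\,d\theta. \tag{A.4}
$$

We will use the bounds

$$
q(z)\|\alpha\|_{C^N}\le C\varepsilon,\qquad \max_j|B_j-b_{0j}|\le C(|t|+h). \tag{A.5}
$$

The first holds because $\delta$ is affine in $x$ and $q|\delta|\le\varepsilon$ on $\mathcal X$. The second follows from $|B_j-b_{0j}|\le L|z-z_0|+2\mu$, from $|t|\ge|z-z_0|/L-\mu$, and from (A.1).

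*Step 3: an exact expansion.* Write

$$
1-\rho b_{0j}\partial=(1-\rho B_j\partial)+\rho(B_j-b_{0j})\partial.
$$

On functions of $\varphi(r)$, the first summand acts as $1-\rho\partial_j$, where $\partial_j=\partial/\partial r_j$. We move $\alpha$ past these operators using

$$
\alpha\,(1-\rho\partial_j)\Psi=(1-\rho\partial_j)(\alpha\Psi)+\rho(\partial_j\alpha)\Psi.
$$

An exponential variable $\mathsf e$ of mean $\rho$ satisfies $E\{\Psi(\mathsf e)-\rho\Psi'(\mathsf e)\}=\Psi(0)$. Under the expectation, each factor $1-\rho\partial_j$ therefore lowers the shape of $R_j$ by one.

Let $R^{(l+i)}$ have independent gamma coordinates with shape vector $l+i$. We obtain

$$
E_R[\alpha\,(\mathcal LK_h)(\varphi)]
=\sum_{l+i\le m}c_{l,i}\,\rho^{|l|+|i|}(B-b_0)^l\,
E\big[\{(\partial^i\alpha)\,K_h^{(|l|)}(\varphi)\}(R^{(l+i)})\big]. \tag{A.6}
$$

Here $l$ and $i$ are multi-indices, the $c_{l,i}$ are products of multinomial coefficients, and $c_{0,0}=1$. The term $l=i=0$ is $A(0)\delta(0,z)K_h\{a_\theta(z)-y_0\}$. By (A.3), it contributes exactly $A(0)T_0$ to (A.4).

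*Step 4: the other terms.* Fix $(l,i)\ne(0,0)$. Put $p=|l|$, $\alpha_i=\partial^i\alpha$ and $R_*=R^{(l+i)}$. By (A.5), the corresponding term of (A.6) is at most

$$
C\rho\,\big|E[\alpha_i\,h^pK_h^{(p)}(\varphi)]\big|+C\rho\,\big|E[\alpha_i\,t^pK_h^{(p)}(\varphi)]\big|
$$

in absolute value, with the functions evaluated at $R_*$. In the first expectation, $h^pK_h^{(p)}=(K^{(p)})_h$.

For the second, let $J^{[j]}$ be the $j$-fold primitive, started at $-\infty$, of $v\mapsto(-v)^{p-j}K^{(p)}(v)$, for $0\le j\le p$. It is supported in $[-1,1]$, because $K^{(p)}$ is orthogonal to polynomials of degree below $p$. Expanding $t^p=\{B^\top r-\varphi(r)\}^p$ gives

$$
t^pK_h^{(p)}\{\varphi(r)\}=\sum_{j=0}^p\binom pj\frac{\partial^j}{\partial\lambda^j}J^{[j]}_h\{\varphi(\lambda r)\}\Big|_{\lambda=1}.
$$

A change of gamma scale shows that

$$
E\big[\alpha_i(R_*)J_h\{\varphi(\lambda R_*)\}\big]
=E\big[\alpha_i(R_*/\lambda)\,\lambda^{-|l+i|}e^{(1-1/\lambda)|R_*|_1/\rho}\,J_h\{\varphi(R_*)\}\big].
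$$

Differentiate this identity $j\le p$ times at $\lambda=1$. On the right, no derivative falls on $J_h$, and at most $|i|+p\le N$ derivatives fall on $\alpha$. Hence $q(z)$ times our term is bounded by a finite sum of expressions

$$
C\rho\varepsilon\,E\big[(1+|R_*|_1/\rho)^N\,I(V\circ R_*\in\mathcal X)\,|J_h\{\varphi(R_*)\}|\big],
$$

where $J$ ranges over a fixed finite family of smooth compactly supported functions.

Now integrate in $z$ with $(\theta,V,R_*)$ fixed. The quantity $\varphi(R_*)$ equals $Q_\theta(V\circ R_*,z)$ plus a term free of $z$. When $V\circ R_*\in\mathcal X$, its slope in $z$ is at least $1/L$, so

$$
\int|J_h\{\varphi(R_*)\}|\,dz\le L\|J\|_1.
$$

The law of $R_*/\rho$ does not depend on $\rho$. We conclude that $|T-A(0)T_0|\le C_1\rho\varepsilon$.

Take $\rho=\min\{1,c_0/(4C_1)\}$. Then (A.2) gives $T\ge c_0\varepsilon/4$. ∎

### Lemma A.4

*For all $\beta,\tilde\beta\in\mathcal B$ and all large $n$,*

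$$
\|\beta-\tilde\beta\|\le r_n\{1+Cn^{1/2}D_n(P_\beta-P_{\tilde\beta})\}.
$$

**Proof.** We may assume $\varepsilon\ge r_n$. Put $D=D_n(P_\beta-P_{\tilde\beta})$ and $\zeta=1+|z_0|$, so that $|b_0|\le C\zeta$.

The Fourier transform of $k$ is $\sigma(\omega)\hat K(h\omega)$, where

$$
\sigma(\omega)=\prod_j(1-i\rho b_{0j}\omega)^{\kappa_j},\qquad
|\sigma^{(p)}(\omega)|\le C_p\,\zeta^\kappa(|\omega|+1/\zeta)^{\kappa-p}.
$$

In particular, $\int k=1$. Split the inversion integral by a smooth dyadic partition at the frequencies $\omega_j=2^j/\zeta$, $j\ge0$. Integration by parts and the rapid decay of $\hat K$ bound the $j$th piece by

$$
C\zeta^\kappa\omega_j^{1+\kappa}\{1+\omega_j(h+|t|)\}^{-N-2}.
$$

Summing over $j$ gives

$$
|k(t)|\le C\zeta^\kappa(h+|t|)^{-1-\kappa}. \tag{A.7}
$$

Let $\mathcal I_t$ be the interval between $y_0$ and $y_0+t$. Since $|H(y_0)|\le CD$ and $\int k=1$,

$$
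T\le CD+D\int|k(t)|\,[\varpi\{\nu(\mathcal I_t)\}+\ell_n]\,dt.
$$

For the part involving $\ell_n$, (A.7) gives

$$
\int|k|\le C\zeta^\kappa h^{-\kappa}\le C\zeta^\kappa q(z_0)^{\kappa/s}\varepsilon^{-\kappa/s}\le C\varepsilon^{-\kappa/s}.
$$

For the other part, put $t_1=\max(1,|y_0|/2)$. Since $|y_0|\ge|z_0|/L-L$, we have $t_1\ge c\zeta$. The region $|t|>t_1$ therefore contributes $O(1)$ to the integral.

For $|t|\le t_1$ we have $\nu(\mathcal I_t)\le Ce^{-c\zeta}\min(|t|,1)$. Since $\varpi(pp')\le\varpi(p)\varpi(p')$ for $p,p'\in(0,1]$, the exponential factor absorbs $\zeta^\kappa$. Using $h\ge c\varepsilon^{1/s}\ge cr_n^{1/s}$, we obtain

$$
T\le CD\left\{1+\int_0^1(r_n^{1/s}+t)^{-1-\kappa}\varpi(t)\,dt+\ell_nr_n^{-\kappa/s}\right\}.
$$

The integral is $O(1)$ if $\kappa<1/2$ and $O(\log^{3/2}n)$ if $\kappa=1/2$. If $\kappa>1/2$, it is $O(r_n^{-(\kappa-1/2)/s}\log^{1/2}n)$. In each case it is $O(n^{1/2}r_n)$.

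The last term is also $O(n^{1/2}r_n)$, because $r_n^{1+\kappa/s}\ge n^{-1+c}$ for some $c>0$. Lemma A.3 now gives $\varepsilon\le Cn^{1/2}r_nD$. ∎

### Proof of Theorem 1

By the definition of $\hat\beta_n$ and the triangle inequality,

$$
D_n(P_{\hat\beta_n}-P_\beta)\le2D_n(\mathbb P_n-P_\beta)+n^{-1/2}.
$$

Apply Lemma A.4, take expectations, and use Lemma A.2. ∎

### A Submodel for the Lower Bounds

Let $S(x)=1+d^{-1}\sum_jx_j$ and $\gamma\in\{0,1\}$. Consider

$$
y=S(x)(Z+\gamma),
$$

where $Z$ is independent of $(x,u)$ and has distribution function $\Lambda+\Delta$. The perturbation $\Delta$ is supported in a fixed compact interval. Then

$$
Q(x,z)=S(x)\{Z_\Delta(z)+\gamma\},\qquad Z_\Delta=(\Lambda+\Delta)^{-1}\circ\Lambda.
$$

If the Hölder norm $\|\Delta\|_{C^s}$ is small, implicit differentiation gives $\|Z_\Delta-\mathrm{id}\|_{C^s}\le C\|\Delta\|_{C^s}$. The coefficient curve then lies in $\mathcal B$, and $0<q+\Delta'\le1$.

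The intercept is $Z_\Delta+\gamma$ and each slope is $(Z_\Delta+\gamma)/d$. It therefore suffices to separate values of $Z_\Delta$. The law $P_\Delta$ of $(y,w)$ has density

$$
p_\Delta(y,w)=\int f(x)f_u(w-x)\,S(x)^{-1}(q+\Delta')\{y/S(x)-\gamma\}\,dx, \tag{A.8}
$$

which is affine in $\Delta$. From here on, $\varepsilon$ denotes the amplitude of $\Delta$.

Fix a smooth function $M$ supported in $[-1,1]$, with $M(0)=1$ and vanishing moments of orders $0,\dots,N$.

### Lemma A.5

*Suppose Assumptions 2(i) and 3 hold. Let $z_1$ lie in a fixed compact set, with $|z_1+\gamma|\ge1/2$. If $h\le1$ and $\Delta(z)=\varepsilon M\{(z-z_1)/h\}$ is an admissible perturbation, then*

$$
\chi^2(P_\Delta,P_0)\le C\varepsilon^2h^{2\kappa-1}.
$$

**Proof.** We use the classical endpoint estimate

$$
\left|\int_{\mathcal X}\prod_j\{x_j(1-x_j)\}^{\kappa_j-1}U(x)e^{i\xi^\top x}dx\right|
\le C\max_{\alpha\le m}\|\partial^\alpha U\|_\infty\prod_j(1+|\xi_j|)^{-\kappa_j}. \tag{A.9}
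$$

For $d=1$ and integer $\kappa_1$, it follows from $m_1$ integrations by parts. For noninteger $\kappa_1$, first cut off smoothly the parts within distance of order $1/|\xi|$ from the endpoints. These contribute $O(|\xi|^{-\kappa_1})$, and so does the rest after $m_1$ integrations by parts. Iterating over the coordinates gives (A.9).

Let $G(v)=\int M'(t)e^{ivt}dt$. The Fourier transform in $y$ of $p_\Delta-p_0$ is

$$
\varepsilon\int f(x)f_u(w-x)\,G\{h\omega S(x)\}\,e^{i\omega(z_1+\gamma)S(x)}\,dx.
$$

The function $G$ is a Schwartz function with a zero of order at least $N+1$ at the origin. Hence the $x$-derivatives of $G\{h\omega S(x)\}$ up to order $N$ are bounded by $C\min(|h\omega|,|h\omega|^{-1})^{N+1}$. By (A.9) and Plancherel's identity,

$$
\int(p_\Delta-p_0)^2dy
\le C\varepsilon^2\bar f(w)^2\int|\omega|^{-2\kappa}\min(|h\omega|,|h\omega|^{-1})^{2N+2}d\omega
\le C\varepsilon^2\bar f(w)^2h^{2\kappa-1}.
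$$

The difference $p_\Delta-p_0$ vanishes for $y$ outside a fixed compact set, and $p_0(y,w)\ge cf_w(w)$ on that set. Divide by $f_w(w)$, integrate in $w$, and use Assumption 3. ∎

### Proof of Theorem 2

For $\Delta$ as in Lemma A.5, we have $(\Lambda+\Delta)\{Z_\Delta(z_1)\}=\Lambda(z_1)$ and $(\Lambda+\Delta)(z_1)=\Lambda(z_1)+\varepsilon$. Since $q+\Delta'\le1$,

$$
|Z_\Delta(z_1)-z_1|\ge\varepsilon. \tag{A.10}
$$

(a) Take $z_1=\Lambda^{-1}(\tau_0)$ and choose $\gamma$ with $|z_1+\gamma|\ge1/2$. If $\kappa<1/2$, set $h=1$ and $\varepsilon=cn^{-1/2}$. Otherwise set $h=n^{-1/(2s+2\kappa-1)}$ and $\varepsilon=ch^s$. For small $c$, both curves lie in $\mathcal B$ and $n\chi^2(P_\Delta,P_0)\le1$. Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) and (A.10) prove the claim.

(b) Set $\gamma=0$, $h=(\log n/n)^{1/(2s+2\kappa-1)}$ and $\varepsilon=ch^s$. Choose $J\ge1/(2h)$ centers in $[1,2]$, spaced $2h$ apart, and take one perturbation at each center. Each perturbation vanishes at the other centers. By (A.10), these $J$ curves and the unperturbed curve are separated pairwise in $\|\cdot\|$ by at least $q(2)\varepsilon$.

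By Lemma A.5, their $n$-sample Kullback–Leibler divergences from $P_0^n$ are at most $Cc^2\log n$. This is at most $(\log J)/10$ when $c$ is small. The multiple-hypothesis bound (Tsybakov 2009, Theorem 2.5) then gives a minimax risk of at least a constant times $\varepsilon$. ∎

### Proof of Theorem 3

Take $z_0=\Lambda^{-1}(\tau_0)$ and $\gamma$ with $|z_0+\gamma|\ge1/2$. Let $J=\lceil C_2\log n\rceil$, where $C_2$ is chosen at the end.

*Step 1: a function with uniform moments that vanishes at the edges.* Convolving an indicator with $J+2$ uniform densities (Hörmander 1983, Section 1.3) gives cutoffs $\chi$ and $\chi_1$, with values in $[0,1]$ and the following properties for $j\le J+1$.

- The function $\chi$ is supported in $(0,1)$ and equals one at distance at least $\{4(J+1)^2\}^{-1}$ from the endpoints. Moreover, $|\chi^{(j)}|\le(CJ^3)^j$.
- The function $\chi_1$ is supported in $|z-z_0|\le1/4$ and has $\chi_1(z_0)=1$. Moreover, $|\chi_1^{(j)}|\le(CJ)^j$.

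A polynomial $P$ of degree at most $J$ on $[0,1]$ satisfies the Nikolskii and Markov inequalities (DeVore and Lorentz 1993, Chapter 4):

$$
\|P\|_\infty\le(J+1)\|P\|_2,\qquad \|P'\|_\infty\le2J^2\|P\|_\infty.
$$

The first gives $\int\chi P^2\ge\|P\|_2^2/2$. Hence there is a polynomial $P$ of degree at most $J$ such that $\int\chi P\tilde P=\int_0^1\tilde P$ for every $\tilde P$ of degree at most $J$. Taking $\tilde P=P$ shows that $\|P\|_2\le2$.

Thus $g_J=\chi P$ has the same moments as the uniform density up to order $J$, and

$$
|g_J^{(j)}|\le2(J+1)(CJ^3)^j,\qquad j\le J. \tag{A.11}
$$

*Step 2: the two hypotheses.* Put

$$
\eta=cJ^{-3r-1},\qquad\lambda=C_3J^3,\qquad\varepsilon=c\lambda^{-s},\qquad
\Delta(z)=\varepsilon\chi_1(z)\cos\{\lambda(z-z_0)\}.
$$

The first hypothesis has covariate density $1$ and perturbation $(1-\eta)\Delta$. The second has covariate density $1-\eta+\eta g_J(x_1)$ and perturbation $\Delta$. For small $c$ and large $n$, both lie in $\mathcal F\times\mathcal B$.

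We have $|Z_\Delta(z_0)-z_0|\le C\varepsilon$ and $|\Delta'|\le Cc$. Hence $\Delta\{Z_\Delta(z_0)\}\ge\varepsilon/2$ for small $c$. Arguing as for (A.10),

$$
|Z_\Delta(z_0)-Z_{(1-\eta)\Delta}(z_0)|\ge\eta\varepsilon/2. \tag{A.12}
$$

The two joint densities of $(x,Z)$ differ by exactly

$$
\eta\{1-g_J(x_1)\}q(z)-\eta g_J(x_1)\Delta'(z). \tag{A.13}
$$

We show that each term has an exponentially small effect on the density of $(y,w)$. Write $f^*(w)=e^{C|w|}f_u(w)$, which is integrable.

*Step 3: the first term.* Consider

$$
x_1\longmapsto f_u(w-x)\,S(x)^{-1}q\{y/S(x)-\gamma\}.
$$

For $x_1$ in a small fixed complex neighborhood of $[0,1]$, the point $y/S(x)$ stays in a narrow double sector about the real axis. This sector avoids the poles $\gamma+i\pi(2j+1)$, $j\in\mathbb Z$. The function is therefore analytic on that neighborhood and bounded by $Ce^{-c|y|}f^*(w)$.

By Bernstein's approximation theorem (DeVore and Lorentz 1993, Chapter 7), on $[0,1]$ it is within $Ce^{-cJ}e^{-c|y|}f^*(w)$ of a polynomial of degree $J$. The function $1-g_J$ annihilates such polynomials and has $L^1$ norm at most $3$. The first term of (A.13) thus contributes at most $Ce^{-cJ}$ in $L^1(dy\,dw)$.

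*Step 4: the second term.* Its contribution vanishes unless $1/4\le|y|\le C$. Fix $x_2,\dots,x_d$ and substitute $t=1/S(x)$ for $x_1$ in (A.8). The integral becomes the real part of $\int U(t)e^{i\lambda yt}dt$, where $U$ has compact support.

The amplitude $U$ is the product of three factors: $g_J\{x_1(t)\}$, the function $\varepsilon(\chi_1'+i\lambda\chi_1)(yt-\gamma)$, and a function that is analytic and bounded by $Cf^*(w)$ on a fixed complex neighborhood of $[1/2,1]$.

The bounds (A.11) persist, with a larger $C$, after composition with the analytic map $x_1(t)$. To see this for the $j$th derivative, replace $g_J$ by its Taylor polynomial of degree $j$ and apply Cauchy's estimate on a disc of radius $j/(CJ^3)$. Leibniz's rule and $\varepsilon\lambda\le1$ then give

$$
|U^{(J)}|\le CJ(CJ^3)^Jf^*(w),
$$

with $C$ independent of $C_3$. After $J$ integrations by parts, the integral is at most $CJ(4C/C_3)^Jf^*(w)$. For large $C_3$, the second term contributes at most $CJe^{-J}$ in $L^1(dy\,dw)$.

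*Step 5: conclusion.* Choose $C_2$ so large that the two laws of $(y,w)$ are within $1/(2n)$ in total variation. The laws of the samples are then within $1/2$. Le Cam's two-point bound and (A.12) give a risk of at least a constant times $\eta\varepsilon$, which is of order $(\log n)^{-(3r+3s+1)}$. ∎
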